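# The Critical Smoothing Level for Quantile Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quantile Matrix Factorization (QMF) fits a low-rank matrix under the check loss, which is often smoothed on an interval $[-\delta,\delta]$. We determine how small $\delta$ can be before spurious local minima appear next to the optimum. We consider an $m\times n$ matrix of fixed rank and aspect ratio, observed through $p$ Gaussian measurements, with $p$ between a large multiple of $n$ and $n^{10}$. Its singular values are fixed multiples of $\sqrt{n/p}$ above the spectral detection threshold. The noise is independent and has a bounded density that is regular at the target quantile; no moments are required. We give a critical level $\delta_*$ in closed form. If $\delta$ exceeds $\delta_*$ by any fixed factor, then with probability $1-e^{-cn}$ an explicit sublevel set contains exactly one stationary point. Spectrally initialized alternating minimization then converges to the global minimizer of the smoothed problem, eventually at a linear rate. If $\delta$ is below $\delta_*$ by any fixed factor, including $\delta=0$, then with probability at least $c/\log^2(p/n)$ there is a spurious local minimizer, much closer to the global one than the statistical error. This probability is bounded away from zero when $p=O(n)$.

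## 1 INTRODUCTION

Matrix factorization estimates a low-rank matrix $M^*\in\mathbb R^{m\times n}$ by fitting a product $U^\top V$ to noisy linear measurements. Under the squared loss, local search is well understood: given enough measurements, the non-convexity creates no bad local minima (Bhojanapalli *et al.*, 2016; Park *et al.*, 2017). For skewed or heavy-tailed noise, QMF uses the non-smooth check loss instead (Karatzoglou & Weimer, 2010).

Liu *et al.* (2023) sought an efficient algorithm for the global optimum of QMF. They applied the smoothing of Nesterov (2005) with a parameter $\delta$, and solved the resulting problem, NsQMF, by alternating minimization from a spectral initialization. They showed that the NsQMF optimum tends to the QMF optimum as $\delta\to0$, which suggests taking $\delta$ as small as possible.

However, convergence of global minimizers does not say whether local search can find them. The loss is convex for every $\delta$, so one might expect that near the optimum $\delta$ affects only the speed of convergence. We show that it also decides whether the local minimizer is unique, and we locate the change exactly. Under the Gaussian sensing model of Assumption 1, our contributions are as follows.

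First, we give a closed-form level $\delta_*$ above which, with high probability, NsQMF has a single stationary point in a sublevel set reached by one spectral step. Alternating minimization converges to this point. It lies within $O(\frac np\log\frac pn)$ of the exact QMF solution, while the statistical error has order $\sqrt{n/p}$.

Second, we prove that $\delta_*$ is sharp, including its constant. Below it, and in particular for unsmoothed QMF, a spurious local minimizer lies within $O(\frac np\log\frac pn)$ of the global minimizer with probability at least $c/\log^2(p/n)$. The proof compares two counts of the degrees of freedom of the estimator.

## 2 RELATED WORK

With sparse outliers and otherwise exact measurements, the $\ell_1$ objective is sharp at the truth and local methods converge to it (Li *et al.*, 2020; Charisopoulos *et al.*, 2021). With dense heavy-tailed noise, Shen *et al.* (2022) show that a Riemannian subgradient method reaches the optimal statistical error. Such guarantees stop at the statistical error and do not identify the minimizer. For convex linear quantile regression, He *et al.* (2020) give sufficient conditions on the order of the smoothing bandwidth.

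On the negative side, Ma & Fattahi (2023) show that the truth can be a saddle point when the rank is overestimated. Wang *et al.* (2026) prove that noiseless $\ell_1$ phase retrieval in fixed dimension has spurious minima with probability bounded away from zero, and they conjecture similar behavior in low-rank recovery. Their minima lie near population saddle points. Ours lie next to the global minimizer, at the correct rank and in growing dimension.

Our upper bounds use the Kac–Rice method for random landscapes (Fyodorov, 2004; Asgari *et al.*, 2025). For smooth single-index losses, Montanari & Saeed (2026) obtain sufficient conditions for a subexponential expected number of local minima, and conjecture the exact threshold. An expected count alone cannot prove that spurious minima exist. For that direction we use the idea that jumps of an estimator add degrees of freedom (Tibshirani, 2015; Mikkelsen & Hansen, 2018). Two known facts motivate the argument. The degrees of freedom of convex quantile regression count the interpolated observations (Li & Zhu, 2008), while those of a truncated singular value decomposition exceed its number of parameters (Mukherjee *et al.*, 2015). To our knowledge, no exact smoothing threshold was previously known for robust low-rank estimation.

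## 3 PROBLEM FORMULATION

We observe
$$b_i=\langle A_i,M^*\rangle+\epsilon_i,\qquad i=1,\dots,p, \tag{3.1}$$
and write $R_i(M)=b_i-\langle A_i,M\rangle$ for the residuals. The norm $\|\cdot\|$ is the Frobenius or Euclidean norm, and $\mathcal P_r$ denotes best rank-$r$ approximation.

For $\tau\in(0,1)$, the smoothed check loss is
$$\rho_\delta(x)=\left(\tau-\tfrac12\right)x+\begin{cases}x^2/(4\delta),&|x|<\delta,\\ |x|/2-\delta/4,&|x|\ge\delta.\end{cases}$$
We study
$$\min_{\operatorname{rank}M\le r}\ \bar F_\delta(M),\qquad \bar F_\delta(M)=\frac1p\sum_{i=1}^p\rho_\delta(R_i(M)). \tag{3.2}$$
This is QMF for $\delta=0$ and NsQMF for $\delta>0$. We denote the global minimizer by $\hat M_\delta$. A local minimizer is *spurious* if it is not global.

All points of interest below have rank exactly $r$. There the map $(U,V)\mapsto U^\top V$ is a submersion, so local minimizers and stationary points of (3.2) correspond to those of the factored problem.

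ASSUMPTION 1. *Fix $r\ge1$, $\gamma\ge1$, $\tau\in(0,1)$, a density $f$, and numbers $\theta_1\ge\dots\ge\theta_r>\gamma^{1/4}$. Let $m=\lfloor\gamma n\rfloor$.*

1. *The entries of the $A_i$ are independent standard Gaussians.*
2. *The $\epsilon_i$ are i.i.d. with density $f$, are independent of the $A_i$, and satisfy $\mathbb P(\epsilon_i<0)=\tau$. The density is bounded, $f_0=f(0)>0$, and $f(x)-f_0=O(|x|)$.*
3. *$M^*$ has rank $r$ and singular values $\sigma_k(M^*)=\theta_k\,\omega\sqrt{n/p}$, where $\omega=\sqrt{\tau(1-\tau)}/f_0$.*

The second condition allows Cauchy noise, and log-normal noise centered at its $\tau$-quantile. The third is the regime of constant relative estimation error, in which $\gamma^{1/4}$ is the threshold for spectral detection.

## 4 THE CRITICAL SMOOTHING LEVEL FOR QMF

Put
$$s_k^2=\frac{(1+\theta_k^2)(\gamma+\theta_k^2)}{\theta_k^2},\qquad s_+=1+\sqrt\gamma,$$
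so that $s_r>s_+$.

DEFINITION 1. *The critical smoothing level is*
$$\delta_*=\frac{2m}{p f_0}\sum_{k=1}^r\frac{(1+\theta_k^2)(\gamma+\theta_k^2)}{\theta_k^2(\theta_k^4-\gamma)}. \tag{4.1}$$

For large $\theta_r$, this expression is approximately
$$\frac{2\tau(1-\tau)\,mn}{p^2f_0^3}\sum_{k=1}^r\sigma_k(M^*)^{-2}.$$

The formula comes from the curvature of the manifold of rank-$r$ matrices, which has dimension $d=r(m+n-r)$. Let $T$ be its tangent space at $M$. For a normal matrix $\Xi\in T^\perp$, define a symmetric operator $B=B(M,\Xi)$ on $T$ by
$$\langle H,BH\rangle=2\langle\Xi,HM^+H\rangle,$$
where $M^+$ is the pseudoinverse. Let
$$G(M)=\sum_i\psi_iA_i,\qquad \psi_i\in\partial\rho_\delta(R_i(M)).$$
We call $M$ *stationary* if such a $G(M)$ is normal at $M$. Observation $i$ is *in the band* if $|R_i(M)|\le\delta$, and $N(M)$ is the number of such observations.

The next proposition is standard geometry; see Feppon & Lermusiaux (2018) for the spectrum of $B$.

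PROPOSITION 1. *The nonzero eigenvalues of $B$ are $\pm\sigma_l(\Xi)/\sigma_k(M)$, for $k\le r$ and $l\le\operatorname{rank}\Xi$. The map $(M,\Xi)\mapsto M+\Xi$ has Jacobian $|\det(I-B)|$. If $\delta>0$, $M$ is stationary, and no residual equals $\pm\delta$, then the Riemannian Hessian of $\bar F_\delta$ is*
$$f_0\,(X^\top X/\lambda-B),\qquad \lambda=2pf_0\delta,\quad \Xi=G(M)/(pf_0). \tag{4.2}$$
*The rows of $X$ are the projections $P_TA_i$ of the observations in the band.*

Informally, the estimator has $\operatorname{tr}(I-B)^{-1}$ degrees of freedom. If it depended continuously on each observation, about $\lambda+\operatorname{tr}(I-B)^{-1}$ residuals would lie in the band. It turns out that a stationary point can have that many only if
$$\lambda\ge\operatorname{tr}\,B(I-B)^{-2}.$$
Equality gives (4.1) in the limit.

## 5 ALGORITHM

We use the scheme of Liu *et al.* (2023), with a single singular value projection step, exact block updates, and no balancing penalty. Both block problems are convex.

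ALGORITHM 5.1. Alternating minimization for NsQMF

1. Input $b$, $A_1,\dots,A_p$, $r$, $f_0$ and $\delta>0$.
2. Factor $M_0=\mathcal P_r\big((pf_0)^{-1}\sum_i\rho_\delta'(b_i)A_i\big)$ as $U^\top V$.
3. For $t=1,2,\dots$, minimize $\bar F_\delta(U^\top V)$ over $U$ if $t$ is odd and over $V$ if $t$ is even. Set $M_t=U^\top V$.

## 6 OPTIMALITY AND CONVERGENCE

Throughout this section, Assumption 1 holds and
$$\delta=\kappa\delta_*,\qquad \alpha n\le p\le n^{10}, \tag{6.1}$$
where $\kappa\ge0$ is fixed and $\alpha$ is sufficiently large. The positive constants $\alpha,c,C$ depend only on $\kappa$ and the quantities fixed in Assumption 1. Define the sublevel set
$$\mathcal L=\Big\{M:\ \operatorname{rank}M\le r,\ \ \bar F_\delta(M)\le\bar F_\delta(\hat M_\delta)+\beta\,\frac np\Big\},\qquad \beta=\frac{f_0\omega^2(s_r^2-s_+^2)}4.$$

THEOREM 6.1. *Let $\kappa>1$. With probability at least $1-e^{-cn}$, every matrix in $\mathcal L$ has rank $r$, and $\hat M_\delta$ is the only stationary point in $\mathcal L$. Its Riemannian Hessian is at least $cI$, and $\|\hat M_\delta-M^*\|\le C\sqrt{n/p}$.*

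The next theorem shows that the constant in (4.1) cannot be lowered.

THEOREM 6.2. *Let $0\le\kappa<1$. With probability at least $c/\log^2(p/n)$, problem (3.2) has a spurious local minimizer $M'\in\mathcal L$ with*
$$\|M'-\hat M_\delta\|\le C\,\frac np\log\frac pn,\qquad 0<\bar F_\delta(M')-\bar F_\delta(\hat M_\delta)\le C\,\frac n{p^2}\log^2\frac pn.$$

Thus, when $p=O(n)$, the probability of a spurious minimizer in $\mathcal L$ tends to zero above $\delta_*$ and stays bounded away from zero below it. A balanced factorization of $M'$ remains spurious after adding the penalty $\|UU^\top-VV^\top\|^2$ of Liu *et al.* (2023). For $0<\kappa<1$ it is a fixed point of gradient methods. Convergence of these methods to the optimum from every point within statistical error therefore cannot hold with probability tending to one when $p=O(n)$.

Above the threshold, the optimum can be computed, and it approximates the QMF optimum well.

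THEOREM 6.3. *Let $\kappa>1$. With probability at least $1-e^{-cn}$, the iterates of Algorithm 5.1 converge to $\hat M_\delta$, and for all sufficiently large $t$,*
$$\bar F_\delta(M_{t+1})-\bar F_\delta(\hat M_\delta)\le\Big(1-\frac c{\log^2(p/n)}\Big)\big(\bar F_\delta(M_t)-\bar F_\delta(\hat M_\delta)\big).$$
*On the same event,*
$$\|\hat M_\delta-\hat M_0\|\le C\,\frac np\log\frac pn,\qquad \bar F_0(\hat M_\delta)-\bar F_0(\hat M_0)\le C\,\delta\,\frac np\log\frac pn. \tag{6.2}$$

The last bound improves on the deterministic smoothing gap $\delta/4$ by a factor of order $\frac np\log\frac pn$. The proofs are in Appendices A–D.

## 7 CONCLUDING REMARKS

Under Assumption 1 and (6.1), $\delta_*$ is the least amount of Nesterov smoothing that makes the optimum, with high probability, the only stationary point in $\mathcal L$. We have not shown that the probability in Theorem 6.2 tends to one, although we expect that it does. Our results also leave open the case $\kappa=1$, the landscape outside $\mathcal L$, and signal strengths $\theta_k$ that grow with $n$.

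## A PRELIMINARY ESTIMATES

After multiplying $b$, $M^*$ and $\delta$ by $f_0$, we may assume $f_0=1$, so that $\omega^2=\tau(1-\tau)$. Write
$$F=p\bar F_\delta,\qquad \rho=\rho_\delta,\qquad \eta=\sqrt{n/p},\qquad L=\log(p/n).$$
Then $p\eta^2=n$ and $\delta\le C\eta^2$.

We fix a small tolerance $\zeta>0$ and then take $\alpha$ large, which also forces $n$ to be large. The symbol $o(1)$ denotes a quantity bounded uniformly by a deterministic function of $\zeta$ that tends to zero with $\zeta$. For example, $\eta L^2=o(1)$ and $\log p=o(n)$. Constants depend on $\zeta$ only when so subscripted. An event has *overwhelming probability* if it fails with probability at most $e^{-c_\zeta n}$, which by (6.1) is below any fixed power of $\eta$.

For a large constant $K$, let
$$\mathcal B=\{M:\operatorname{rank}M\le r,\ \|M-M^*\|\le K\eta\},$$
and let $\hat M$ minimize $F$ over $\mathcal B$.

LEMMA A.1. *Almost surely:*

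1. *No matrix of rank at most $r$ has more than $d$ residuals equal to $x_\delta=(1-2\tau)\delta$, the minimizer of $\rho$.*
2. *$\hat M$ is unique.*
3. *If $\delta>0$, every stationary point has a nonsingular Hessian and no residual equal to $\pm\delta$.*

*Proof.* The data $(A,b)$ have a joint density. Given $A$, any $d+1$ fitted values range over a semialgebraic set of dimension at most $d$. This proves (1).

The minimum value of $F$ on $\mathcal B$ is locally Lipschitz in the data, and hence almost surely differentiable. Given two minimizers, choose an index $i$ at which neither residual equals $x_\delta$. For either minimizer $M$, the derivatives of the minimum value in $b_i$ and $A_i$ are $\psi_i\ne0$ and $-\psi_iM$. These determine $M$, proving (2).

For (3), fix an assignment of the residuals to the three polynomial pieces of $\rho$. By (1), we may assume that some $\psi_i\neq0$. Varying $A_i$ with all residuals held fixed shows that $(M,A,b)\mapsto P_TG$ is a submersion. It remains one when a residual is appended as a further coordinate. The parametric form of Sard's theorem gives both claims. ∎

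Let $\psi_0(x)=\tau-\mathbf 1\{x<0\}$, and define
$$Y=M^*+\frac1p\sum_i\psi_0(\epsilon_i)A_i,\qquad Y_r=\mathcal P_r(Y),\qquad d_0=\sum_{k=1}^r\Big(1+\gamma+\frac{2\gamma}{\theta_k^2}\Big).$$
Let $\mu$ be the Marchenko–Pastur limit of the eigenvalue distribution of $Z^\top Z/n$, where $Z$ is an $m\times n$ standard Gaussian matrix.

LEMMA A.2. *With overwhelming probability, $\sigma_k(Y)=\omega\eta(s_k+o(1))$ for $k\le r$, and*
$$\sigma_{r+1}(Y)\le\|Y-M^*\|_{\rm op}\le\omega\eta(s_++o(1)).$$
*Moreover, the empirical distribution of the squared singular values of $Y/(\omega\eta)$ is within $o(1)$ of $\mu$ in Lévy distance, and*
$$\langle Y-M^*,Y_r-M^*\rangle=\omega^2\eta^2(d_0+o(1)). \tag{A.1}$$

*Proof.* By conditioning on the noise and using Hoeffding's inequality, we can write $(Y-M^*)/(\omega\eta)=(1+o(1))Z/\sqrt n$. Benaych-Georges & Nadakuditi (2012) show that adding to $Z/\sqrt n$ a fixed-rank matrix with singular values $\theta_k>\gamma^{1/4}$ gives top singular values converging to $s_k$. Together with the Marchenko–Pastur law and Gaussian concentration, this proves everything except (A.1).

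For (A.1), consider the convex function
$$t\mapsto\max_{\operatorname{rank}M\le r}\big\{2\langle Y+(t-1)M^*,M\rangle-\|M\|^2\big\}.$$
It has $2\langle M^*,Y_r\rangle$ as a subgradient at $t=1$. By the result just cited, after division by $\omega^2\eta^2$ it concentrates around $\sum_k\big(t^2\theta_k^2+1+\gamma+\gamma/(t^2\theta_k^2)\big)$ for each $t$ near $1$. Difference quotients on both sides of $1$ give
$$\langle M^*,Y_r\rangle=\omega^2\eta^2\Big(\sum_k(\theta_k^2-\gamma/\theta_k^2)+o(1)\Big).$$
Finally, $\langle Y,Y_r\rangle=\omega^2\eta^2(\sum_k s_k^2+o(1))$ and $\langle Y-M^*,M^*\rangle=o(\eta^2)$. ∎

LEMMA A.3. *Let $\mathcal S=\{H:\operatorname{rank}H\le4r,\ \|H\|\le3K\eta\}$. With overwhelming probability:*

1. *For $n\le k\le p$, $|J|\le k$ and $\operatorname{rank}H\le8r$,*
$$\sum_{i\in J}\langle A_i,H\rangle^2\le Ck\log(ep/k)\,\|H\|^2.$$
2. *For $\Delta\in\mathcal S$,*
$$\big|F(M^*+\Delta)-F(M^*)-\tfrac p2\|\Delta\|^2+p\langle Y-M^*,\Delta\rangle\big|\le\zeta n.$$
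3. *For $M\in M^*+\mathcal S$ and $H\in\mathcal S$ with $\|H\|\ge C_\zeta\eta^2L$,*
$$F(M+H)-F(M)-\frac{F(M+\zeta H)-F(M)}\zeta\ge(1-2\zeta)\frac p2\|H\|^2.$$
4. *For $M\in M^*+\mathcal S$, we have $N(M)\le CnL$, and $(1-\tau+o(1))p$ residuals exceed $\delta$.*

*Proof.* For fixed $J$, the supremum of $(\sum_J\langle A_i,H\rangle^2)^{1/2}$ over unit $H$ of rank at most $8r$ has mean at most $\sqrt k+C\sqrt n$. It is a 1-Lipschitz function of $A$. Gaussian concentration and a union bound give (1).

The set $\mathcal S$ has an $\eta^5$-net of size $e^{CnL}$ (Candès & Plan, 2011). By (1) with $k=p$, rounding to this net changes the expressions in (2) and (3) by at most $C_\zeta p\eta^5$. This is negligible, so it suffices to treat net points.

The sums to be controlled have summands
$$\rho(\epsilon_i-t_i)-\rho(\epsilon_i)+\psi_0(\epsilon_i)t_i,\qquad t_i=\langle A_i,\Delta\rangle,$$
$$\rho(R_i-t_i)-\rho(R_i)-\zeta^{-1}\big(\rho(R_i-\zeta t_i)-\rho(R_i)\big),\qquad t_i=\langle A_i,H\rangle.$$
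The function $x\mapsto\mathbb E[\rho(\epsilon-x)-\rho(\epsilon)]$ has second derivative $1+O(|x|+\delta)$. The means are therefore $(1+O(\eta))\|\Delta\|^2/2$ and $(1-\zeta+O(\eta))\|H\|^2/2$.

Each summand is at most $|t_i|$ in absolute value. It vanishes unless $|\epsilon_i|$, respectively $|R_i|$, is at most $|t_i|+\delta$. Its $k$th absolute moment is thus at most $k!\,C^kh^{k+1}$, where $h=\eta$, respectively $h=\|H\|$. By Bernstein's inequality, a deviation of $\zeta ph^2/4$ has probability at most $2e^{-c\zeta^2ph}$. This beats the size of the net once $h\ge C_\zeta\eta^2L$, proving (2) and (3).

At a net point, the number of residuals of size at most $\delta+\eta^2$ is binomial with mean $O(n)$. With overwhelming probability it is at most $CnL$ at all net points. By (1), rounding moves at most $n$ residuals by more than $\eta^2$, which bounds $N(M)$. Also by (1), $|R_i(M)-\epsilon_i|>\sqrt\eta$ for at most $Cp\eta$ indices. Hoeffding's inequality for the noise completes (4). ∎

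Let $\Omega$ be the event on which Lemmas A.1–A.3 hold. Call a pair $(M,\Xi)$, with $M$ of rank $r$ and $\Xi$ normal at $M$, *regular* if

- $\sigma_k(M)=\omega\eta(s_k+o(1))$ for $k\le r$,
- $\|\Xi\|_{\rm op}\le\omega\eta(s_++o(1))$, and
- the squared singular values of $\Xi/(\omega\eta)$ have empirical distribution within $o(1)$ of $\mu$.

For a regular pair, $\|B\|_{\rm op}\le b_0+o(1)$, where $b_0=s_+/s_r<1$.

LEMMA A.4. *On $\Omega$:*

1. *Every $M\in\mathcal L$ has rank $r$ and satisfies $\|M-M^*\|<K\eta/2$. In particular, $\hat M=\hat M_\delta$.*
2. *For $M\in\mathcal B$ and every choice of $G(M)$, we have $\|M+G(M)/p-Y\|_{\rm op}=o(\eta)$.*
3. *If $\|Y'-Y\|_{\rm op}=o(\eta)$, then $\mathcal P_r(Y')\in\mathcal L$ and $\|\mathcal P_r(Y')-Y_r\|=o(\eta)$.*
4. *If $M\in\mathcal L$ is stationary and $\Xi=G(M)/p$ is normal, then $M=\mathcal P_r(M+\Xi)$ and $(M,\Xi)$ is regular.*
5. *If $M\in\mathcal B$ and $\|M-\hat M\|\ge C_\zeta\eta^2L$, then $F(M)-F(\hat M)\ge cp\|M-\hat M\|^2$.*

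*Proof.* Put $Q(M)=2\langle Y,M\rangle-\|M\|^2$. By Lemma A.3(2), on $M^*+\mathcal S$,
$$F=\text{constant}-\tfrac p2Q+o(n). \tag{A.2}$$
We also use the inequality
$$2\langle\Xi,M'-M\rangle\le\frac{\|\Xi\|_{\rm op}}{\sigma_r(M)}\|M'-M\|^2, \tag{A.3}$$
valid for $\Xi$ normal at $M$ and $\operatorname{rank}M'\le r$. It says that $M$ is a best rank-$r$ approximation of $M+\sigma_r(M)\Xi/\|\Xi\|_{\rm op}$.

(1) If $\operatorname{rank}\Delta\le2r$ and $\|\Delta\|=K\eta/2$, then $F(M^*+\Delta)-F(M^*)>\beta n$ for large $K$. Convexity along rays extends this to larger $\Delta$. The maximum of $Q$ over rank at most $r$ is $\|Y_r\|^2$, so (A.2) gives
$$Q(M)\ge\|Y_r\|^2-\tfrac12\omega^2\eta^2(s_r^2-s_+^2+o(1))\qquad\text{on }\mathcal L. \tag{A.4}$$
This excludes rank less than $r$.

(2) For a unit rank-one $H$ and $u=\sqrt\zeta\,\eta$, convexity gives
$$-u\langle G,H\rangle\le F(M+uH)-F(M)\le pu\langle M-Y,H\rangle+pu^2/2+2\zeta n.$$
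Divide by $pu$ and take the supremum over $H$.

(3) The matrix $\mathcal P_r(Y')$ lies in $\mathcal B$ and maximizes $Q$ up to $o(\eta^2)$. Apply (A.2), and then (A.3) to the pair $(Y_r,Y-Y_r)$.

(4) The singular values of $M+\Xi$ are those of $M$ together with those of $\Xi$. By (2), they match those of $Y$ up to $o(\eta)$, and $Q(M)=\|M\|^2+o(\eta^2)$. If $M$ did not carry the top $r$ of them, then
$$Q(M)\le\|Y_r\|^2-\omega^2\eta^2(s_r^2-s_+^2+o(1)),$$
contradicting (A.4).

(5) The point $\hat M$ is stationary. For $H=M-\hat M$, convexity, (4) and (A.3) give
$$\zeta^{-1}\big(F(\hat M+\zeta H)-F(\hat M)\big)\ge-(b_0+o(1))\tfrac p2\|H\|^2.$$
Now apply Lemma A.3(3). ∎

## B COUNTING STATIONARY POINTS

Put $\ell=4\gamma\sum_ks_k^2/(\theta_k^4-\gamma)$, so that $\lambda=2p\delta=n(\kappa\ell+o(1))$. For $u>b_0$, define
$$\nu(u)=\kappa\ell u+r(1+\gamma)+2\sum_{k=1}^r\int\frac{x}{u^2s_k^2-x}\,d\mu(x).$$
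By Proposition 1, every regular pair satisfies
$$\lambda u+u\operatorname{tr}(uI-B)^{-1}=n(\nu(u)+o(1)). \tag{B.1}$$
This holds uniformly on compact subsets of $(b_0,\infty)$, as does its derivative in $u$.

The Marchenko–Pastur Stieltjes transform $g(z)=\int(z-x)^{-1}d\mu$ solves $1/g=z-\gamma/(1-g)$. Hence $g(s_k^2)=1/(1+\theta_k^2)$, which gives
$$\int\frac{x\,d\mu}{s_k^2-x}=\frac\gamma{\theta_k^2},\qquad \int\frac{x\,d\mu}{(s_k^2-x)^2}=\frac{\gamma}{\theta_k^4-\gamma}.$$
The second identity is obtained by differentiating the first. The function $\nu$ is strictly convex, and
$$\nu(1)=\kappa\ell+d_0,\qquad \nu'(1)=(\kappa-1)\ell,\qquad \nu'(\infty)=\kappa\ell. \tag{B.2}$$

For the rest of this appendix, $\kappa>0$. Write $\pi_N=e^{-\lambda}\lambda^N/N!$ and $\mathcal H=X^\top X/\lambda-B$, where $X$ is now an $N\times d$ standard Gaussian matrix and $B$ is deterministic.

LEMMA B.1. *Let $\mathcal E$ be a Borel set of pairs consisting of an integer and a symmetric $d\times d$ matrix, invariant under orthogonal conjugation. The probability that $\Omega$ holds and some stationary $M\in\mathcal L$ has $(N(M),\operatorname{Hess}\bar F_\delta(M))\in\mathcal E$ is at most $e^{o(n)}\max_{N\le CnL}\pi_NK_N$, where*
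$$K_N=\sup_B\frac{\mathbb E\big[|\det\mathcal H|\,\mathbf 1\{(N,\mathcal H)\in\mathcal E\}\big]}{\det(I-B)}$$
*and the supremum is over operators of regular pairs.*

*Proof.* For $M\in\mathcal B$ of rank $r$, put $\Delta=M-M^*$, $D=\Delta/\|\Delta\|$ and $\mathcal V=T+\mathbb RD$. Outside a null set of $M$, we have $\mathcal V=T\oplus\mathbb RD_\perp$, where $D_\perp$ is a unit normal matrix of rank at most $r$. Let $X_{\mathcal V}$ have as rows the projections $P_{\mathcal V}A_i$ of the observations in the band.

By Lemmas A.3 and A.4, on $\Omega$ every stationary point in $\mathcal L$ satisfies:

- (a) $(M,G/p)$ is regular;
- (b) $N\le CnL$, and $(1-\tau+o(1))p$ residuals exceed $\delta$;
- (c) $\|X_{\mathcal V}\|_{\rm op}^2\le CnL^2$.

Let $\chi$ be the indicator of (a)–(c) and of membership in $\mathcal E$. By the Kac–Rice formula, the expected number of stationary points in $\mathcal B$ with $\chi=1$ is
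$$\int_{\mathcal B}\mathbb E\big[\chi\,|\det\operatorname{Hess}\bar F_\delta(M)|\ \mathrm{Dirac}_0(P_TG/p)\big]\,dM. \tag{B.3}$$
Here the formula is the coarea formula for the two projections of the manifold $\{(M,A,b):P_TG=0\}$, applied on each polynomial piece. Lemma A.1(3) disposes of the boundaries of the pieces and of degenerate points.

Fix $M$ and condition on a vector $\psi=(\psi_i)$ satisfying (b). Since $R_i=\epsilon_i-\|\Delta\|g_i$ with $g_i=\langle A_i,D\rangle$, the $A_i$ remain independent. Their components orthogonal to $D$ remain standard Gaussian and independent of the $g_i$.

*Observations in the band.* The conditional density of $g_i$ is proportional to $e^{-g^2/2}f(R_i+\|\Delta\|g)$. It is at most $e^{C\eta(1+|g|)}$ times the standard Gaussian density. By (b) and (c), the sum of $1+|g_i|$ over the band is at most $CnL^{3/2}$. So on (c), the density of $X_{\mathcal V}$ is at most $e^{o(n)}$ times the standard Gaussian density.

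*Observations outside the band.* For $|u|\le C\eta$, a Gaussian shift gives
$$\log\mathbb E[e^{ug_i}\mid R_i>\delta]=\frac{u^2}2-\frac{u\|\Delta\|}{1-\tau}+O(\eta^3),$$
$$\log\mathbb E[e^{ug_i}\mid R_i<-\delta]=\frac{u^2}2+\frac{u\|\Delta\|}{\tau}+O(\eta^3).$$
Let $S$ be the sum of $\psi_ig_i$ outside the band. By (b),
$$\log\mathbb E[e^{uS}\mid\psi]=p\omega^2u^2/2-up\|\Delta\|+o(n).$$
Under the exponential tilt by $e^{uS}$, the density of $S$ is bounded by a constant, because this is true of any one of its independent summands. Taking $u=(x+p\|\Delta\|)/(p\omega^2)$ shows that the density of $S$ at any $|x|\le Cp\eta$ is at most
$$\exp\Big(-\frac{(x+p\|\Delta\|)^2}{2p\omega^2}+o(n)\Big).$$
The other $d$ coordinates in $\mathcal V$ of the sum of $\psi_iA_i$ outside the band are independent centered Gaussians with variance $p\omega^2(1+o(1))$.

The band shifts $P_{\mathcal V}G$ by a vector of norm at most $CnL^{3/2}=o(p\eta)$. Therefore, given $X_{\mathcal V}$, the density of $P_{\mathcal V}G/p$ at any $y$ with $\|y\|\le C\eta$ is at most $e^{o(n)}\varphi_{\mathcal V}(y+\Delta)$. Here $\varphi_{\mathcal V}$ is the $\mathcal N(0,\omega^2I/p)$ density on $\mathcal V$.

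*The remaining directions.* We have $P_{\mathcal V^\perp}G=\|\psi\|Z_\perp$, where $Z_\perp$ is standard Gaussian on $\mathcal V^\perp$ and independent of the preceding variables. At a stationary point satisfying (a),
$$\Xi=G/p=\xi D_\perp+\|\psi\|Z_\perp/p,\qquad |\xi|\le C\eta.$$
Put $\Xi'=\xi D_\perp+\omega Z_\perp/\sqrt p$. Since $\|\psi\|^2=p\omega^2(1+o(1))$, we have $\|\Xi'-\Xi\|_{\rm op}=o(\eta)$. Hence $\|\Xi'\|_{\rm op}<\sigma_r(M)$, and
$$\det(I-B(M,\Xi))\le e^{o(n)}\det(I-B(M,\Xi')).$$

Insert the two density bounds, and integrate over $X_{\mathcal V}$ with $\xi$ and $Z_\perp$ fixed. The conditional integrand in (B.3) is then at most $e^{o(n)}K_NJ(M)$, where
$$J(M)=\int_{\Xi'\in T^\perp,\ \|\Xi'\|_{\rm op}<\sigma_r(M)}\varphi(M+\Xi'-M^*)\det(I-B(M,\Xi'))\,d\Xi'$$
and $\varphi$ is the $\mathcal N(0,\omega^2I/p)$ density on $\mathbb R^{m\times n}$. By the Eckart–Young theorem, $(M,\Xi')\mapsto M+\Xi'$ is injective on this domain. Proposition 1 therefore gives $\int J(M)\,dM\le1$.

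It remains to average over $\psi$. The count $N(M)$ is binomial with $p$ trials and success probability $q=2\delta(1+O(\eta))$. For $N\le CnL$,
$$\mathbb P(N(M)=N)\le\frac{(pq)^N}{N!}e^{-pq+Nq}\le e^{o(n)}\pi_N.$$
Sum over $N$ and apply Markov's inequality. ∎

The next identity is a duality of a kind familiar for characteristic polynomials (Forrester, 2025). We derive it from the moments of Wishart minors, as in Drton *et al.* (2008).

LEMMA B.2. *For symmetric $B$, let $w_k$ be the coefficient of $z^k$ in $e^{\lambda z}\det(zI-B)$, with $w_k=0$ for $k<0$. Then*
$$\mathbb E(\det\mathcal H)^2=\frac{N!\,(N+2)!}{12\,\lambda^{2N}}\big(6w_N^2-8w_{N-1}w_{N+1}+2w_{N-2}w_{N+2}\big).$$

*Proof.* By scaling and rotation, take $\lambda=1$ and $B=\operatorname{diag}(\beta_1,\dots,\beta_d)$. Write $(N)_j$ for a falling factorial and $X_S$ for the columns indexed by $S$. Then
$$\det\mathcal H=\sum_S\det(X_S^\top X_S)\prod_{i\notin S}(-\beta_i).$$
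If $|S\cap S'|=j\le N$, Gram–Schmidt applied first to the common columns gives
$$\mathbb E\big[\det(X_S^\top X_S)\det(X_{S'}^\top X_{S'})\big]=(N)_j(N+2)_j(N-j)_{|S|-j}(N-j)_{|S'|-j}.$$
Consider a monomial in the variables $-\beta_i$ in which $j$ variables have degree zero, $a$ have degree one, and the rest have degree two. By Vandermonde's identity, its coefficient in $\mathbb E(\det\mathcal H)^2$ is
$$(N)_j(N+2)_j(2N-2j)_a. \tag{B.4}$$
The coefficient is zero if $j>N$.

The bracket in the statement is the coefficient of $x^{N+2}y^{N+2}$ in
$$(x-y)^4e^{x+y}\prod_i\big(xy-\beta_i(x+y)+\beta_i^2\big).$$
In the product, our monomial is multiplied by $(xy)^j(x+y)^a$. Put $k=N-j$. Its coefficient in the bracket vanishes unless $0\le a\le2k$, and otherwise equals
$$\frac{6\binom{2k}k-8\binom{2k}{k+1}+2\binom{2k}{k+2}}{(2k-a)!}=\frac{12\,(2k)_a}{k!\,(k+2)!}.$$
Multiplying by $N!(N+2)!/12$ gives (B.4). ∎

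LEMMA B.3. *Fix $u>b_0$ with $\nu'(u)>0$. For every regular pair and $N\le CnL$,*
$$\frac{\pi_N\big(\mathbb E(\det\mathcal H)^2\big)^{1/2}}{\det(I-B)}\le\exp\Big(\int_1^u\big(n\nu(v)-N\big)\frac{dv}v+o(n)\Big).$$

*Proof.* The nonzero eigenvalues of $B$ come in pairs $\pm b$. For $z=ue^{it}$,
$$|z^2-b^2|^2=(u^2-b^2)^2+4u^2b^2\sin^2t.$$
Using $\sin^2t\le2(1-\cos t)$, we obtain
$$\log\frac{|e^{\lambda z}\det(zI-B)|}{e^{\lambda u}\det(uI-B)}\le-u(1-\cos t)\Big(\lambda-\sum_{\rm pairs}\frac{4ub^2}{(u^2-b^2)^2}\Big).$$
The last bracket is the derivative of the left side of (B.1), so it equals $n(\nu'(u)+o(1))>0$. Cauchy's estimate gives $|w_k|\le u^{-k}e^{\lambda u}\det(uI-B)$. By Lemma B.2, the left side of the claim is at most
$$2(N+2)\,u^{-N}e^{\lambda(u-1)}\frac{\det(uI-B)}{\det(I-B)}.$$
Integrating (B.1) finishes the proof. ∎

LEMMA B.4. *Fix $u>b_0$ and $a>0$. There is $c>0$ such that, for every regular pair and $N\ge n(\nu(u)+a)$, we have $\mathcal H\succeq cI$ with probability at least $1-e^{-cn}$.*

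*Proof.* Put $q(x)=x^\top Bx+c$. We need $\|Xx\|\ge\sqrt{\lambda q(x)}$ on the compact set of unit vectors with $q(x)\ge0$. Gordon's inequality (Thrampoulidis *et al.*, 2015) gives, with minima over that set,
$$\mathbb P\Big(\min_x\big\{\|Xx\|-\sqrt{\lambda q(x)}\big\}<0\Big)\le2\,\mathbb P\Big(\min_x\big\{\|g'\|-\langle g,x\rangle-\sqrt{\lambda q(x)}\big\}\le0\Big).$$
Here $g'\in\mathbb R^N$ and $g\in\mathbb R^d$ are independent standard Gaussian vectors.

Except with probability $e^{-c'n}$,
$$\|g'\|^2\ge n(\nu(u)+3a/4),\qquad h:=g^\top(uI-B)^{-1}g\le\operatorname{tr}(uI-B)^{-1}+\frac{an}{4u}.$$
Two applications of Cauchy–Schwarz give
$$\langle g,x\rangle+\sqrt{\lambda q(x)}\le\sqrt{h(u+c-q(x))}+\sqrt{\lambda q(x)}\le\sqrt{(h+\lambda)(u+c)}.$$
By (B.1), this is at most $\sqrt{n(\nu(u)+a/2)}$ when $c$ is small. ∎

## C PROOFS OF THEOREMS 6.1 AND 6.3

*Proof of Theorem 6.1.* By (B.2), $\nu'(1)>0$. Choose $u\in(b_0,1)$ with $\nu'(u)>0$, and then $a>0$ with
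$$\int_u^1\big(\nu(v)-\nu(u)-a\big)\frac{dv}v>0.$$
Apply Lemma B.1 with $\mathcal E=\{\mathcal H\not\succeq cI\}$, where $c$ comes from Lemma B.4.

If $N\le n(\nu(u)+a)$, Lemma B.3 at $u$ gives $\pi_NK_N\le e^{-c'n}$. For larger $N$, the same bound follows from Cauchy–Schwarz, Lemma B.3 at $1$, and Lemma B.4. The constant $c'$ does not depend on $\zeta$. Thus, for small $\zeta$, with overwhelming probability every stationary point in $\mathcal L$ has Hessian at least $cI$.

These points are isolated local minimizers, and they are finitely many because $\mathcal L$ is compact. The Riemannian gradient is locally Lipschitz. Its descent flow preserves $\mathcal L$, and every trajectory converges to one of these points. Their basins are open, so each connected component of $\mathcal L$ contains exactly one.

By Lemma A.4(2)–(4), any stationary $M\in\mathcal L$ is joined to $Y_r$ inside $\mathcal L$ by the path
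$$t\mapsto\mathcal P_r\big((1-t)(M+G(M)/p)+tY\big).$$
The path is continuous because of the singular value gap. Hence there is only one stationary point. The remaining claims are Lemma A.4(1). ∎

*Proof of Theorem 6.3.* Since $0\in\mathcal B$, Lemma A.4(2) and (3) give $M_0\in\mathcal L$. All iterates therefore lie in $\mathcal L$ and have rank $r$.

The tangent space is the sum of the two subspaces over which the algorithm minimizes, and the projections onto them commute. After each step, the gradient vanishes on the subspace just used. Comparing the next step with a gradient step in the other subspace gives, for $t\ge1$,
$$F(M_t)-F(M_{t+1})\ge\frac{\|P_TG(M_t)\|^2}{2\Lambda}, \tag{C.1}$$
where $\Lambda$ is a Lipschitz constant of $\nabla F$. Every limit point is thus stationary, and Theorem 6.1 gives $M_t\to\hat M_\delta$.

Near $\hat M_\delta$, the set of observations in the band is constant. By Lemma A.3(1) and (4), inequality (C.1) eventually holds with $\Lambda=CnL^2/\delta\le CpL^2$. The Hessian bound gives $\|P_TG(M)\|^2\ge cp\,(F(M)-F(\hat M_\delta))$ near $\hat M_\delta$. This proves the rate.

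Finally, $0\le\rho_\delta+\delta/4-\rho_0\le\delta/4$, and this difference vanishes outside the band. Optimality of $\hat M_\delta$ therefore gives
$$\bar F_0(\hat M_\delta)-\bar F_0(\hat M_0)\le\frac\delta{4p}N(\hat M_0),$$
where $N$ refers to the band $[-\delta,\delta]$. Lemma A.4(1) with $\kappa=0$ places $\hat M_0$ in $\mathcal B$, so $N(\hat M_0)\le CnL$. This is the second bound in (6.2). The first follows from it by Lemma A.4(5) with $\kappa=0$. ∎

## D PROOF OF THEOREM 6.2

We vary one observation and follow its fitted value. The fitted value travels farther than the number of residuals in the band can account for. The excess forces a second local minimizer.

**Step 1: few residuals lie in the band.** We claim that there is $a>0$, independent of $\zeta$, such that with overwhelming probability
$$N(\hat M)\le n(\nu(1)-a). \tag{D.1}$$
If $\kappa=0$, Lemma A.1 gives $N(\hat M)\le d\le r(1+\gamma)n$, whereas $\nu(1)=d_0>r(1+\gamma)$.

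If $0<\kappa<1$, then $\nu'(1)<0<\nu'(\infty)$ by (B.2). Choose $u$ slightly larger than the minimizer of $\nu$, so that $\nu'(u)>0$ and $\nu<\nu(1)$ on $(1,u]$. Then choose $a>0$ with
$$\int_1^u\big(\nu(v)-\nu(1)+a\big)\frac{dv}v<0.$$
Lemmas B.1 and B.3, with $\mathcal E=\{N>n(\nu(1)-a)\}$, prove (D.1). By exchangeability of the observations,
$$\mathbb P\big(|R_1(\hat M)|\le\delta\big)\le\eta^2(\nu(1)-a+o(1)). \tag{D.2}$$

**Step 2: the mean travel of a fitted value.** Let $F_y$ be the objective with $\epsilon_1$ replaced by $y$, let $\hat M(y)$ be its minimizer on $\mathcal B$, and put
$$t(y)=\langle A_1,\hat M(y)-M^*\rangle.$$
For $y<y'$, the difference $F_{y'}-F_y$ is a nonincreasing function of $\langle A_1,M\rangle$. Hence $t(y)\le t(y')$ whenever both minimizers are unique.

Draw $\epsilon^+$ and $\epsilon^-$ independently of the data, from the noise law conditioned on being positive and negative respectively. Replacing $\epsilon_1$ by $\epsilon^\pm$ gives a data set whose law has density at most $1/\min(\tau,1-\tau)$ with respect to the original law. In particular, its minimizer is almost surely unique. Put
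$$t^\pm=t(\epsilon^\pm),\qquad W=(t^--\delta,\ t^++\delta).$$
By exchangeability, Lemma A.4(2)–(4) and (A.1),
$$\omega^2\,\mathbb E(t^+-t^-)=\mathbb E[\psi_0(\epsilon_1)t(\epsilon_1)]=\mathbb E\langle Y-M^*,\hat M-M^*\rangle=\omega^2\eta^2(d_0+o(1)).$$
The complement of $\Omega$ is negligible here, because the inner product has $L^2$ norm $O(\eta^2)$. By (B.2), the length of $W$ satisfies
$$\mathbb E|W|=\eta^2(\nu(1)+o(1)). \tag{D.3}$$

**Step 3: a second moment bound.** Let $\bar M$ minimize over $\mathcal B$ the objective with observations $1,\dots,n$ removed, and put $H=\hat M-\bar M$. Let $\Gamma$ be the supremum of $(n^{-1}\sum_{i\le n}\langle A_i,H'\rangle^2)^{1/2}$ over unit $H'$ of rank at most $2r$. As in Lemma A.3(1), every fixed moment of $\Gamma$ is bounded.

Since $\rho$ is 1-Lipschitz, $F(\bar M)-F(\hat M)\le n\Gamma\|H\|$. On $\Omega$, Lemma A.4(5) then gives $\|H\|\le C_\zeta\eta^2(L+\Gamma)$. Off $\Omega$, we have $\|H\|\le2K\eta$. Exchangeability of the first $n$ observations yields
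$$\mathbb E\langle A_1,H\rangle^2\le\mathbb E\big[\Gamma^2\|H\|^2\big]\le C_\zeta\eta^4L^2.$$

The matrix $\bar M$ does not depend on observation 1. By the bounded change of law in Step 2, both $t^+$ and $t^-$ are within $C_\zeta\eta^2L$ of $\langle A_1,\bar M-M^*\rangle$ in $L^2$ norm. The latter variable has $L^2$ norm at most $K\eta$. Hence
$$\mathbb E|W|^2\le C_\zeta\eta^4L^2,\qquad \mathbb E(t^\pm)^2\le C\eta^2. \tag{D.4}$$

**Step 4: comparing the two counts.** Let $\mathcal O$ be the event that $\epsilon^-<t^--\delta$ and $t^++\delta<\epsilon^+$. Comparing $|\epsilon^\pm|$ and $|t^\pm|+\delta$ with $\sqrt\eta$ gives $\mathbb P(\mathcal O^c)\le C\sqrt\eta$.

The variable $\epsilon_1$ is independent of $(W,\mathcal O)$. On $W$, its density is at least $1-C(|t^+|+|t^-|+\delta)$. By (D.3), (D.4) and Cauchy–Schwarz,
$$\mathbb P(\epsilon_1\in W,\ \mathcal O)\ge\eta^2(\nu(1)-o(1)).$$
Subtracting (D.2) gives, for small $\zeta$,
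$$\mathbb P\big(\epsilon_1\in W,\ \mathcal O,\ \Omega,\ |R_1(\hat M)|>\delta\big)\ge a\eta^2/2. \tag{D.5}$$

**Step 5: a spurious minimizer.** On the event in (D.5), write $y=\epsilon_1$, and suppose first that $y-t(y)>\delta$. Since $y<t^++\delta<\epsilon^+$, the difference $F_{\epsilon^+}-F_y$ equals the constant $\tau(\epsilon^+-y)$ near $\hat M(y)$. By Lemma A.4(1), $\hat M(y)$ minimizes $F_y$ over all matrices of rank at most $r$. It is therefore a local minimizer of $F_{\epsilon^+}$.

It differs from the unique minimizer $\hat M(\epsilon^+)$ on $\mathcal B$, because $t(y)<y-\delta<t^+$. Optimality of $\hat M(y)$ for $F_y$ also gives
$$0<F_{\epsilon^+}(\hat M(y))-F_{\epsilon^+}(\hat M(\epsilon^+))\le\int_{y-t^+}^{\epsilon^+-t^+}(\tau-\rho'(x))\,dx\le t^++\delta-y\le|W|.$$
If instead $y-t(y)<-\delta$, the same conclusions hold with $\epsilon^-$ in place of $\epsilon^+$.

Let $\mathcal A^\pm$ be the event that $F_{\epsilon^\pm}$ has a local minimizer in $\mathcal B$ whose value exceeds $F_{\epsilon^\pm}(\hat M(\epsilon^\pm))$ by a positive amount at most $K'\eta^2L^2$. These events do not involve $\epsilon_1$. Since $f$ is bounded, (D.4) and (D.5) give
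$$\frac{a\eta^2}2\le C\,\mathbb E\Big[|W|\big(\mathbf 1_{\mathcal A^+\cup\mathcal A^-}+\mathbf 1\{|W|>K'\eta^2L^2\}\big)\Big]\le C_\zeta\eta^2L\,\mathbb P(\mathcal A^+\cup\mathcal A^-)^{1/2}+\frac{C_\zeta\eta^2}{K'}.$$
For a large constant $K'$, one of $\mathcal A^\pm$ has probability at least $c_\zeta/L^2$. By the bounded change of law, so does the corresponding event for the original data, with a smaller constant.

Intersect that event with $\Omega$. Then $\hat M=\hat M_\delta$, the spurious minimizer lies in $\mathcal L$, and its excess in $\bar F_\delta$ is at most $K'\eta^2L^2/p$. Lemma A.4(5) bounds its distance from $\hat M_\delta$ by $C_\zeta\eta^2L$. Since $\zeta$ depends only on the fixed parameters, the theorem follows. ∎
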